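# On the Best Geometry for Blackwell's Compound Decision Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The compound decision method of Blackwell (1956b) depends on an inner product, and Fabian and Hannan (1997) improved its error bound by a rescaling. We ask how much any inner product can achieve. We consider finite games with bounded losses and no redundant actions, inner products that do not depend on the number $n$ of plays, and a nature that may react to the past. Suppose the game is symmetric and the statistician is told past actions and losses. Then the infimum, over inner products, of the limiting worst case value of $n$ times the mean squared excess over the Bayes risk equals the value of a convex program. For non-random losses this is the squared factorization norm $\gamma_2$ of the matrix of regrets. With bounded unbiased estimates of the past, the result holds within absolute constant factors, apart from a term for the variance of the loss. In examples, a good inner product reduces the constant from order $N$ to order $\log^2N$, while the best one can be worse than another method by an arbitrarily large factor, even with two states of nature.

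*Key words and phrases:* Approachability, Bayes risk, factorization norm, inner product, regret, sequence-compound decision problem.

## 1. Introduction

Blackwell (1956b) considers repeated plays of a finite game between nature and a statistician. Under his method the excess $\eta_n$ of the average loss over the Bayes risk, at the empirical distribution of nature's actions, tends to 0. The method adjoins nature's action to the loss and then steers the average toward the closest point of a convex set, as in Blackwell (1956a). Which point is closest depends on an inner product. Fabian and Hannan (1997) treat this as a free parameter. They multiply the norm of the action component by a number $\kappa$, bound $nE\eta_n^2$, and choose $\kappa$ to make the bound small. They also allow the past to be estimated rather than known.

This raises the question of how much a change of geometry can do for the method itself, as opposed to a bound, when all inner products are allowed. We answer it for symmetric games, in which every action of nature has a mate that reverses the differences between the losses. Prediction of a binary label by one of finitely many rules is such a game. We assume bounded losses, and that every action of the statistician is the only Bayes action against some prior.

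Suppose the loss $l(i,j)$ is non-random and the statistician is told the past. Let $R$ be the matrix with entry $l(i,j)-l(i,k)$ in row $(i,j)$ and column $k$. Theorem 3.9 gives, for symmetric games,

$$\inf_{\text{inner products}}\ \liminf_{n\to\infty}\ \sup_{\text{nature}}\ nE\eta_n^2=\gamma_2(R)^2,$$

whatever the method does inside the target set. The theorem also covers random losses and, with some loss in the constants, estimates and a wider class of games. Its upper bounds need no symmetry. Neither does the underlying lower bound, Theorem 3.7, which applies at any interior corner of the Bayes envelope. The lower bounds are asymptotic for each fixed inner product, and nature may react to the past.

The upper bounds are the easy half. Blackwell's strategy is related to regularized versions of playing Bayes against the past (Shimkin (2016)), and optimizing a Euclidean regret bound over matrices is a familiar step in online learning. Kwon, Wan and Ziliotto (2023) give upper bounds for Blackwell strategies with varying inner products. Mannor and Perchet (2013) characterize when a set can be approached faster than $n^{-1/2}$. For centrally symmetric problems, non-Euclidean regularizers attain the minimax regret within a logarithmic factor (Srebro, Sridharan and Tewari (2011)) and even within an absolute constant (Gatmiry, Schneider and Jegelka (2024)).

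The closest lower bound known to us is Theorem 4 of Levy and Duchi (2019). It shows that, on $\ell_p$ balls with $1\le p\le2$, no preconditioning matrix improves the order of the regret of the unconstrained gradient method. That bound is non-asymptotic, which ours is not. It concerns one family of problems and a method that is linear in the data. Blackwell's method is non-linear, randomized, and unspecified on the target set, and we obtain the exact constant game by game.

Section 2 bounds the distance from a general set. Section 3 treats the compound problem. Section 4 contains examples, beginning with the one studied by Fabian and Hannan.

**Notation.** The $e_i$ are coordinate vectors, a prime denotes transposition, and $|y|$ is the largest absolute component of $y$. We write $a_+=\max(a,0)$, $a_-=(-a)_+$, and $\wedge$ for the minimum. For a matrix $F$, $\gamma_2(F)$ is the least value of $\max_a\|r_a\|\cdot\max_b\|v_b\|$ over representations $F_{ab}=\langle r_a,v_b\rangle$ in a Hilbert space. It is a norm, it is unchanged if rows are repeated or change sign, and it does not increase if rows are deleted. If $F$ is $m$ by $N$ and its singular values have sum $\|F\|_{\rm tr}$, then

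$$\|F\|_{\rm tr}/\sqrt{mN}\le\gamma_2(F)\le\sqrt{m\wedge N}\,\max|F_{ab}|;$$

see Linial, Mendelson, Schechtman and Shraibman (2007).

## 2. The Distance from a Set

**Definition 2.1.** Nature has actions $i=1,\dots,I$ and the statistician has actions $j=1,\dots,J$. Their sets of randomized actions are $P$ and $Q$. The loss $X$ takes values in a finite-dimensional inner product space. Its distribution depends on $(i,j)$ and has finite second moments, and $E_{ij}$ denotes the corresponding expectation.

Let $\mathbf F_n$ describe the first $n$ plays. Strategies $f$ and $g$ are sequences of $\mathbf F_n$ measurable $f_n\in P$ and $g_n\in Q$; thus $f_n$ may depend on $g_n$. Given $\mathbf F_n$, the actions $i_{n+1}$ and $j_{n+1}$ are independent with distributions $f_n$ and $g_n$, and they determine the conditional distribution of $X_{n+1}$.

Let $S$ be compact, let $\pi_n$ be a measurably chosen closest point of $S$ to the average loss $\bar X_n$, and let $\delta_n=\|\bar X_n-\pi_n\|$. We call $g$ a *Blackwell strategy for $S$* if

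$$\sum_j g_{nj}\langle\bar X_n-\pi_n,\ E_{ij}X-\pi_n\rangle\le0\quad\text{for all } i \text{ and all } n\ge1.\tag{1}$$

This imposes nothing when $\bar X_n\in S$. The BL($S$) strategies of Fabian and Hannan (1997) satisfy (1).

**Theorem 2.2.** *For a Blackwell strategy, every $f$, every $n\ge2$ and every point $b$,*

$$(n-1)E\delta_n^2\le\frac1nE\sum_{t=1}^n\|X_t-\bar X_n\|^2\le\max_{i,j}E_{ij}\|X-b\|^2.\tag{2}$$

**Proof.** We have $\delta_{t+1}\le\|\bar X_t-\pi_t+(X_{t+1}-\bar X_t)/(t+1)\|$. Squaring and using (1) gives the recursion of Blackwell (1956a),

$$E\delta_{t+1}^2\le\frac{t-1}{t+1}E\delta_t^2+\frac{E\|X_{t+1}-\bar X_t\|^2}{(t+1)^2}.$$

Multiply by $t(t+1)$ and sum over $1\le t<n$. The updating identity for a sample variance,

$$\sum_{t=1}^{n-1}\frac t{t+1}\|X_{t+1}-\bar X_t\|^2=\sum_{t=1}^n\|X_t-\bar X_n\|^2,$$

gives the first inequality. The last sum does not decrease if $\bar X_n$ is replaced by $b$, which gives the second. ∎

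## 3. The Choice of Geometry in the Compound Problem

**Remark 3.1.** The lower bound has three parts. Write $D_n$ for $n$ times the distance from the target. First, $D_n$ is essentially a submartingale, so that distance once gained is not lost. Second, nature can hold the average above a corner of the Bayes envelope, where $D_n^2$ grows by a squared step length in each play. Third, nature can convert distance into excess by moving to the steepest face.

The difficulty is that noise may carry the average into the target, where the strategy is arbitrary. We show that little time is spent there, using a test function of the kind introduced by Yamada and Watanabe (1971).

**Assumption 3.2.** The loss $X$ is real and $J\ge2$. The matrix $L$ of expected losses $l(i,j)$ is non-negative, with columns $l_j$. Every action of the statistician is the only Bayes action against some $p\in P$.

After each play the statistician obtains $\tilde X=(U,Y)$, where $U\in R^I$ has components with sum 1. The triple $(X,U,Y)$ is bounded, its distribution is determined by $(i,j)$, and

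$$E_{ij}U=e_i,\qquad E_{ij}Y=l(i,j).$$

We say that the statistician is *told the past* if $U=e_i$ and $Y=X$.

**Definition 3.3.** Let $\beta(p)=\min_kp'l_k$, let $p_n$ be the average of $e_{i_1},\dots,e_{i_n}$, and set

$$\eta_n=(\bar X_n-\beta(p_n))_+,\qquad B=\{(p,x);\ p\in P,\ 0\le x\le\beta(p)\}.$$

A *geometry* is any inner product on $\mathbb H=\{(u,x);\ \sum u_i=0\}$, the space of differences of values of $\tilde X$. Fabian and Hannan use $\|(u,x)\|^2=\kappa^2\sum u_i^2+x^2$.

From now on a Blackwell strategy is one for the set $B$ and the vector loss $\tilde X$, and $\pi_n$ and $\delta_n$ refer to the average $A_n=(\bar U_n,\bar Y_n)$. Such strategies exist in every geometry by the minimax theorem, since $B$ is convex and contains each $(p,\beta(p))$.

For $q\in Q$ set $\phi_q(u,x)=x-u'Lq$, and define $v_q\in\mathbb H$ by $\langle v_q,z\rangle=\phi_q(z)$ for $z\in\mathbb H$. This vector is non-zero and depends on $q$ only through $Lq$. For $q=e_k$ we write $\phi_k$ and $v_k$. Since $\phi_q\le0$ on $B$,

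$$\phi_q(A_n)\le\|v_q\|\delta_n.\tag{3}$$

The estimated excess is $\hat\eta_n=\max_k\phi_k(A_n)_+$. It equals $\eta_n$ if the statistician is told the past.

Set $D_t=t\delta_t$. Let $\nu_t$ be the unit vector in the direction of $A_t-\pi_t$, with $\nu_t=0$ if $D_t=0$, and let $\mu_{t+1}=\langle\nu_t,\tilde X_{t+1}-\pi_t\rangle$. Take $D_0=0$ and any $\pi_0\in B$. A time $t\ge1$ is *regular* if all $I+1$ coordinates of $\pi_t$ are positive.

Below, $c$ and $C$ are positive constants that may depend on anything but the time indices. An event indexed by $t$ is *rare* if its probability is at most $Ce^{-ct}$. Since $D_t\le Ct$, rare events contribute a bounded total to any sum of expected increments of a power of $D_t$.

**Lemma 3.4.** *Fix a geometry and a Blackwell strategy. For every $f$:*

*(i) $D_{t+1}\ge D_t+\mu_{t+1}$, the increments of $D_t$ are bounded, $ED_t^2\le Ct$, and $\{\delta_t>\varepsilon\}$ is rare for each $\varepsilon>0$.*

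*(ii) If $t$ is regular and $D_t>0$, then $\nu_t=v_{g_t}/\|v_{g_t}\|$ and $\phi_{g_t}(\pi_t)=0$.*

*(iii) If $t$ is regular, then $E(\mu_{t+1}|\mathbf F_t,i_{t+1})=0$. Consequently $E(D_{t+1}|\mathbf F_t)\ge D_t$ and $E(D_{t+1}^2|\mathbf F_t)\ge D_t^2$.*

**Proof.** The set $B$ contains $\pi_t$ and lies in $\{z;\ \langle\nu_t,z-\pi_t\rangle\le0\}$. Therefore

$$D_t+\mu_{t+1}\le D_{t+1}\le\|D_t\nu_t+\tilde X_{t+1}-\pi_t\|.$$

Hence the increments are bounded and $D_t^2\le2\sum_{s<t}D_s\mu_{s+1}+Ct$. By (1) the last sum is a supermartingale, and its increments are at most $Ct$ in absolute value. Taking expectations and applying Azuma's inequality gives (i).

Let $t$ be regular, $D_t>0$ and $\pi_t=(p_0,x_0)$. The only constraints of $B$ that are active at $\pi_t$ have the form $\phi_k\le0$. So $\nu_t=v_q/\|v_q\|$ for some $q$ with $\phi_q(\pi_t)=0$, and this $q$ is Bayes against $p_0$. It follows that $\mu_{t+1}=\phi_q(\tilde X_{t+1})/\|v_q\|$. Its expectation, given $\mathbf F_t$ and $i_{t+1}=i$, is the $i$th component of $L(g_t-q)/\|v_q\|$.

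By (1) these components are non-positive. Their average under the strictly positive $p_0$ is non-negative, because $q$ is Bayes. Thus $Lg_t=Lq$, which gives (ii) and the first assertion of (iii). That assertion is trivial when $D_t=0$. The rest follows from (i) and Jensen's inequality. ∎

**Definition 3.5.** A *corner* is a strictly positive $p\in P$ with at least two Bayes actions. Given a corner, let $b=(p,\beta(p))$. Let $\mathcal C$ be the convex cone, and $V$ the linear space, generated by the $v_k$ with $k$ Bayes against $p$. Let $\xi$ be the orthogonal projection of $\tilde X-b$ on $V$, and set

$$Z_t=\xi_1+\dots+\xi_t,\qquad a(p,j)=\sum_ip_iE_{ij}\|\xi\|^2.$$

Write $z^+$ for the closest point of $\mathcal C$ to $z$, and $\mathcal C^\circ$ for the polar cone of $\mathcal C$ in $\mathbb H$.

We have $\beta(p)>0$, since two different non-negative columns have mean $\beta(p)$ under $p$. The polytope $B$ is contained in $b+\mathcal C^\circ$. It coincides with that set in an open ball $O$ about $b$, which we take so small that its points have positive coordinates. If $A_t\in O$, then $\pi_t\in O$, so $t$ is regular and $\pi_t$ is also the closest point of $b+\mathcal C^\circ$. The orthogonal decomposition along a cone and its polar now gives

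$$D_t\ge\|Z_t^+\|\ \text{ always};\qquad D_t\nu_t=Z_t^+\ \text{ and }\ \mu_{t+1}=\langle\nu_t,\xi_{t+1}\rangle\ \text{ if }A_t\in O.\tag{4}$$

Let $\lambda\in Q$ have as its support the set of all Bayes actions against $p$. Set $H_t=t\phi_\lambda(A_t)=\langle Z_t,v_\lambda\rangle$ and $y_t=L(g_t-\lambda)$. Nature will use

$$f_t=(1-\varepsilon)p+\varepsilon e_{i(t)},\quad\text{where the largest component of }y_t\text{ has index }i(t).\tag{5}$$

**Lemma 3.6.** *Fix a geometry and a Blackwell strategy. Let $p$ be a corner, $j$ a Bayes action against $p$, and $0<\tau<1$. There is a $\lambda$ such that, for all sufficiently small $\varepsilon>0$, under (5) the event $\{A_t\notin O\}$ is rare and*

$$\liminf_{m\to\infty}\frac1mED_m^2\ge(1-\varepsilon)(1-\tau)\,a(p,j),\qquad E(H_m)_-=o(\sqrt m).$$

**Proof.** By Assumption 3.2, $Lq=l_k$ holds only for $q=e_k$. By compactness we can therefore take $\lambda$ close to $e_j$, and $\omega>0$, such that $|L(q-\lambda)|\le\omega$ implies $q_j\ge1-\tau$. Also, $L\lambda$ is not a column of $L$.

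*Step 1. The average stays near $b$, and $y_t$ is usually small.* The conditional expectation of $\tilde X_{t+1}$ is $(f_t,f_t'Lg_t)$, and $f_t'Lg_t\ge\beta(f_t)$. By Azuma's inequality and Lemma 3.4(i), outside a rare event,

$$|\bar U_t-p|\le C_0\varepsilon,\qquad\bar Y_t\ge\beta(p)-C_0\varepsilon,\qquad\delta_t\le\varepsilon,$$

where $C_0$ does not depend on $\varepsilon$. By (3), $\bar Y_t\le\bar U_t'l_j+\|v_j\|\delta_t$. So $\{A_t\notin O\}$ is rare if $\varepsilon$ is small.

Since $\lambda$ is Bayes, $p'y_t\ge0$. The largest component of $y_t$ is therefore at least $|y_t|\min_ip_i$, and

$$E(H_{t+1}-H_t|\mathbf F_t)=f_t'y_t\ge c|y_t|.$$

Thus $H_t$ is a submartingale with bounded increments. By (3) and Lemma 3.4(i), $E(H_m)_+\le C\sqrt m$. Consequently

$$\sum_{t<m}\mathrm P(A_t\notin O\text{ or }|y_t|>\omega)\le C\sqrt m\tag{6}$$

for any fixed $\omega>0$. Because $f_t\ge(1-\varepsilon)p$ and no column equals $L\lambda$, we also have

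$$E((H_{t+1}-H_t)^2|\mathbf F_t)\ge\sum_{i,k}f_{ti}g_{tk}\big(l(i,k)-(L\lambda)_i\big)^2\ge c.\tag{7}$$

*Step 2. Growth at good times.* Call $t$ *good* if $A_t\in O$, $|y_t|\le\omega$ and $H_t\ge M$, where $M$ is a large constant. At a good time $D_t\ge M/\|v_\lambda\|$ by (3). By Lemma 3.4(ii), $\nu_t$ is within $C|y_t|$ of $v_\lambda/\|v_\lambda\|$.

The vector $v_\lambda$ is interior to $\mathcal C$ relative to $V$, being a positive combination of all the generators. Decrease $\omega$ so that at good times $\langle\nu_t,v_\lambda\rangle\ge c$ and $\mathcal C$ contains a ball of $V$ of fixed radius about $\nu_t$. Then $Z_t^+=D_t\nu_t$ is interior to $\mathcal C$, so $Z_t=D_t\nu_t$ and $H_t\ge cD_t$. If $M$ is large, $Z_t+\xi_{t+1}$ also lies in $\mathcal C$, and (4) gives $D_{t+1}\ge\|Z_t+\xi_{t+1}\|$.

Let $r_i=E(\xi_{t+1}|\mathbf F_t,i_{t+1}=i)$. By (4) and Lemma 3.4(iii), every $r_i$ is orthogonal to $Z_t$. Hence, at good times,

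$$E(D_{t+1}^2|\mathbf F_t)\ge D_t^2+E(\|\xi_{t+1}\|^2|\mathbf F_t)\ge D_t^2+(1-\varepsilon)(1-\tau)\,a(p,j).\tag{8}$$

For two different Bayes actions $k$ and $k'$, we have $\langle r_i,v_k-v_{k'}\rangle=l(i,k')-l(i,k)$. So $\|r_i\|\ge c$ for some fixed $i$. By Jensen's inequality, at good times,

$$E(D_{t+1}|\mathbf F_t)\ge\sum_if_{ti}\sqrt{D_t^2+\|r_i\|^2}\ge D_t+c/H_t.$$

At other regular times the conditional increment of $D_t$ is non-negative, and irregular times are rare. Since $ED_m\le C\sqrt m$, summing and using (6) gives

$$\sum_{t<m}E\big[H_t^{-1};\ H_t\ge M\big]\le C\sqrt m.\tag{9}$$

*Step 3. Most times are good.* Let $m$ be large and $h=m^{1/8}$. Let $\psi$ be the continuously differentiable convex function that vanishes on $[h^2,\infty)$, has $\psi''(x)=1/(x\log h)$ on $(h,h^2)$, and is linear on $(-\infty,h]$ with slope $-1$. Then $\psi'\le0$, $\psi(x)\ge x_-$ and $\psi(0)\le h^2$. The increments of $H_t$ are bounded, so Taylor's formula gives

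$$\psi(H_{t+1})\le\psi(H_t)+\psi'(H_t)(H_{t+1}-H_t)+\frac{C\,1\{H_t\ge M\}}{H_t\log h}.$$

The middle term has non-positive expectation. By (9), for all $t\le m$,

$$E(H_t)_-\le m^{1/4}+C\sqrt m/\log m\le C\sqrt m/\log m.\tag{10}$$

This proves the last assertion of the lemma.

Next let $s=\sqrt{m/\log m}$. Let $\chi$ be continuously differentiable, vanish on $(-\infty,-2s]$, have $\chi''=1$ on $(-2s,2s)$, and be linear afterwards. Then $0\le\chi'\le4s$. Taylor's formula, the submartingale property and (7) give

$$c\sum_{t<m}\mathrm P(|H_t|\le s)\le E\chi(H_m)\le4s\,E(H_m+2s)_+\le Cm/\sqrt{\log m}.$$

By (10), $\mathrm P(H_t<-s)\le C/\sqrt{\log m}$. Together with (6), this shows that the expected number of times $t<m$ that are not good is $o(m)$. Now sum the increments of $D_t^2$, using (8) at good times and Lemma 3.4(iii) at other regular times. ∎

**Theorem 3.7.** *Let Assumption 3.2 hold, let $p$ be a corner, and let $j$ be Bayes against $p$. Suppose that $0<\theta<1$, $p^*\in P$, and that $k$ is the only Bayes action against $\theta p+(1-\theta)p^*$. Then, for every geometry and every Blackwell strategy,*

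$$\liminf_{n\to\infty}\ \sup_f\ nE\hat\eta_n^2\ge\theta\,\|v_k\|^2a(p,j).$$

**Proof.** Let $m=\lceil\theta n\rceil$. Nature uses (5) for $t<m$, with $\lambda$ from Lemma 3.6, and $f_t=p^*$ afterwards. As in Step 1, there is an event $\Omega_n$ with rare complement on which, for all $m\le t\le n$,

$$\Big|\bar U_t-\frac{mp+(t-m)p^*}t\Big|\le C_0\varepsilon,\qquad\bar Y_t\ge\theta\beta(p)-C_0\varepsilon,\qquad\delta_t\le\varepsilon.$$

The second inequality uses $L\ge0$. Take $\varepsilon$ small and $n$ large. Then on $\Omega_n$ all these times are regular, and $k$ is the only Bayes action against the first component of $\pi_n$. By Lemma 3.4(iii),

$$ED_n\ge ED_m-o(1),\qquad ED_n^2\ge ED_m^2-o(1).\tag{11}$$

By Lemma 3.4(ii),

$$n\phi_k(A_n)=\|v_k\|D_n\quad\text{on }\Omega_n\cap\{D_n>0\}.\tag{12}$$

Hence $n^2E\hat\eta_n^2\ge\|v_k\|^2ED_m^2-o(1)$. Apply Lemma 3.6, and let $\varepsilon$ and then $\tau$ tend to 0. ∎

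**Definition 3.8.** Let $\varrho=(Y-U'l_k)_{k\le J}$ be the vector of estimated regrets in one play, and let $\Sigma_{ij}=E_{ij}\varrho\varrho'$. Set

$$\gamma^2=\inf\Big\{\max_{i,j}\operatorname{tr}(G^{-1}\Sigma_{ij});\ G\text{ positive definite},\ G_{kk}\le1\text{ for all }k\Big\}.\tag{13}$$

This is a convex program. With $g$ ranging over the Blackwell strategies of the given geometry, define

$$\Gamma_*^2=\inf_{\rm geometry}\ \inf_g\ \liminf_n\ \sup_f\ nE\eta_n^2,\qquad
\Gamma^{*2}=\inf_{\rm geometry}\ \sup_g\ \sup_{n\ge2}\ \sup_f\ (n-1)E\eta_n^2.$$

Clearly $\Gamma_*\le\Gamma^*$.

A prior is *equalizing* if all actions are Bayes against it. For $0<\alpha\le1$, the game is *$\alpha$-balanced* if for every $(i,j)$ there is an equalizing $p$ with $p_i>0$ and $\sum_sp_s\Sigma_{sj}-\alpha\Sigma_{ij}$ non-negative definite. It is enough that $p_i\ge\alpha$. For example, prediction of one of $m$ labels with 0–1 loss, by any finite class of rules, is $1/m$-balanced.

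The game is *symmetric* if every $i$ has a mate $i'$ such that $l(i,j)+l(i',j)$ does not depend on $j$, and $X$ has the same variance under $(i,j)$ and $(i',j)$ for every $j$. The prior $(e_i+e_{i'})/2$ shows that a symmetric game is $1/2$-balanced. If the statistician is told the past, then $\Sigma_{i'j}=\Sigma_{ij}$ and the game is 1-balanced.

**Theorem 3.9.** *Let Assumption 3.2 hold and let $\sigma^2$ be the largest variance of $X$ under a pair $(i,j)$.*

*(i) If the statistician is told the past, $\Gamma^*\le\gamma$. In general, $\Gamma^*\le2\gamma+\sigma$.*

*(ii) Let the game be $\alpha$-balanced. If the statistician is told the past, $\Gamma_*\ge\sqrt\alpha\,\gamma$. In general, $\Gamma_*\ge\sqrt{\alpha^3/3}\,\gamma$.*

*In particular, if the game is symmetric and the statistician is told the past, then $\Gamma_*=\Gamma^*=\gamma$.*

**Proof.** (i) Let $\tau>0$ and choose $G$ that attains (13) within $\tau$. Put $Tz=(\phi_k(z))_{k\le J}$, so that $\varrho=T\tilde X$, and use the geometry

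$$\|z\|^2=(Tz)'G^{-1}(Tz)+\tau z'z.$$

By the Schwarz inequality, $|w|^2\le w'G^{-1}w$ for every $w$. Hence $\|v_k\|\le1$ for all $k$, and $\hat\eta_n\le\delta_n$ by (3). Also

$$\sum_{t\le n}\|\tilde X_t-A_n\|^2\le\sum_{t\le n}\varrho_t'G^{-1}\varrho_t+\tau\sum_{t\le n}\tilde X_t'\tilde X_t.$$

So (2) gives $(n-1)E\hat\eta_n^2\le\gamma^2+C\tau$ with $C$ independent of $\tau$. This proves the first assertion.

For the second, note that

$$\eta_n\le\hat\eta_n+\Big|\frac1n\sum_t(\varrho_t-E_{i_tj_t}\varrho)\Big|+\Big|\frac1n\sum_t\big(X_t-l(i_t,j_t)\big)\Big|.$$

Both sums are martingales, and the last two terms have mean squares at most $(\gamma^2+\tau)/n$ and $\sigma^2/n$. Apply the Minkowski inequality.

(ii) Fix a geometry and a Blackwell strategy. Let $K=\max_k\|v_k\|$ and let $G_0$ be the Gram matrix of $v_1,\dots,v_J$. At an equalizing corner, $\xi$ is the unique vector in the span of the $v_k$ with $\langle\xi,v_k\rangle=\varrho_k$ for all $k$. Thus $\varrho$ is in the range of $G_0$, and $\|\xi\|^2=\varrho'G_0^-\varrho$, where $G_0^-$ is the Moore–Penrose inverse. Set

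$$a^*=\max_{i,j}E_{ij}\|\xi\|^2=\max_{i,j}\operatorname{tr}(G_0^-\Sigma_{ij}).$$

Taking $G=(G_0+\tau\,\mathrm{Id})/(K^2+\tau)$ in (13) and letting $\tau\to0$ shows that $\gamma^2\le K^2a^*$.

Let $(i,j)$ attain $a^*$. The average of all the priors in the definition of balance is equalizing and strictly positive. Mixing a little of it into the prior for $(i,j)$, we obtain an equalizing corner $p$ with $a(p,j)\ge(1-\tau)\alpha a^*$. Choose $k$ with $\|v_k\|=K$, and $p^*$ against which $k$ is the only Bayes action. Theorem 3.7 then applies for every $\theta<1$, so

$$\liminf_n\ \sup_f\ nE\hat\eta_n^2\ge\alpha K^2a^*\ge\alpha\gamma^2.\tag{14}$$

This proves the first assertion of (ii).

For general estimates we use the same strategy of nature and bound a first moment. Let $R_t=t\phi_k(A_t)$. Unbiasedness gives $nE\eta_n\ge ER_n$.

We first bound $ED_m$ from below. The number $\|z^+\|$ is the distance of $z$ from $\mathcal C^\circ$, and $Z_t-Z_t^+\in\mathcal C^\circ$. So if $A_t$ and $A_{t+1}$ are in $O$, then $D_{t+1}\le\|Z_t^++\xi_{t+1}\|$. If $A_t\in O$, the product $\langle Z_t^+,\xi_{t+1}\rangle$ has conditional expectation 0. Expanding, we obtain for $t<m$, up to the summable contribution of rare events,

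$$ED_{t+1}^2\le ED_t^2+a^*,\qquad ED_{t+1}^4\le ED_t^4+6a^*ED_t^2+C(ED_t+1).$$

Hence $ED_m^4\le(3+o(1))(a^*m)^2$. Hölder's inequality gives $(ED_m)^2\ge(ED_m^2)^3/ED_m^4$. By Lemma 3.6,

$$\liminf_m\frac1m(ED_m)^2\ge\frac{\alpha_1^3a^*}3,\qquad\alpha_1=(1-\varepsilon)(1-\tau)^2\alpha.\tag{15}$$

Next let $N$ be the sum of $\mu_{t+1}$ over the regular $t$ with $m\le t<n$, and let $N'$ be the martingale part of $R_n-R_m$. Both have absolute first moment at most $C_1\sqrt{n-m}$, where $C_1$ depends only on the game and the geometry. Since $k$ is Bayes against $p^*$, we have $R_n\ge R_m+N'$. By (3), $H_m\le\lambda_kR_m+KD_m$. On $\Omega_n\cap\{D_n=0\}$, Lemma 3.4(i) gives $D_m\le|N|$. These facts and (12) show that, everywhere on $\Omega_n$,

$$R_n\ge KD_n-\lambda_k^{-1}\big((H_m)_-+K|N|\big)-|N'|.$$

By (11), (15) and Lemma 3.6,

$$\liminf_n n^{-1/2}ER_n\ge K\sqrt{\theta\alpha_1^3a^*/3}-C_1(K/\lambda_k+1)\sqrt{1-\theta}.$$

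The choice of $\lambda$ does not depend on $\theta$ or $\varepsilon$. Let $\varepsilon\to0$, then $\theta\to1$, then $\tau\to0$, and use $E\eta_n^2\ge(E\eta_n)^2$. ∎

**Remark 3.10. Non-random losses.** Suppose $X=l(i,j)$ and the statistician is told the past. Then $\varrho$ is row $(i,j)$ of the matrix $R$ of Section 1, and

$$\gamma=\gamma_2(R).$$

Indeed, a matrix $G$ in (13) gives the factorization $\varrho_k=(G^{-1/2}\varrho)'(G^{1/2}e_k)$. Conversely, the Gram matrix of the column vectors of a factorization gives a $G$, as in the proof of (ii).

Let $L_0$ be obtained by subtracting any constant from each row of $L$. The entries of $R$ are $l_0(i,j)-l_0(i,k)$, so the triangle inequality gives

$$|\gamma-\gamma_2(L_0)|\le\max|l_0(i,j)|.\tag{16}$$

If every row of $L$ has range at most $\Delta$, subtracting the midranges gives

$$\Gamma^*\le\gamma\le\tfrac12\Delta\,\big(\sqrt{I\wedge J}+1\big).\tag{17}$$

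The corresponding constant in (19) of Fabian and Hannan (1997) is $\Delta(\sqrt{I/2}+1)$.

**Remark 3.11. What is not proved.** The constants in Lemma 3.6 depend on the geometry, so the lower bounds do not cover a geometry that changes with $n$. They also do not cover a nature restricted to sequences fixed in advance. For games that are not 1-balanced, and for general estimates, we give bounds but do not determine the exact constant.

## 4. Examples

Throughout, the statistician is told the past. Except in 4.1, the loss is non-random.

### 4.1. The 2 by 2 game

Let $l(i,j)$ be 0 for $i=j$ and 1 otherwise, and let $X$ have variance $\sigma^2$ under every pair of actions. Use the geometry with parameter $\kappa$. At the corner $p=(1/2,1/2)$ we have $V=\mathbb H$, and

$$\|v_k\|^2=1+\frac1{2\kappa^2},\qquad E_{ij}\|\tilde X-b\|^2=\frac{\kappa^2}2+\frac14+\sigma^2.$$

The upper bound from (2) and (3) agrees with (14). So, for every Blackwell strategy,

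$$\lim_n\ \sup_f\ nE\eta_n^2=\Big(1+\frac1{2\kappa^2}\Big)\Big(\frac{\kappa^2}2+\frac14+\sigma^2\Big).$$

The minimum is $\big(1/2+\sqrt{1/4+\sigma^2}\big)^2$, attained at $\kappa^4=1/4+\sigma^2$. In Case 4 of Fabian and Hannan, $\sigma=0$ and the minimum is 1, against their bound 4. In their Case 3, $\sigma^2=.16$ and the minimum is 1.300, against their limiting bound 5.316.

### 4.2. All 0–1 losses

Let the rows of $L$ be all $2^J$ vectors of zeros and ones. The game is symmetric. For $1\le t<J$, the rows of $R$ include the indicators of all $t$-element sets of actions. Their second moment matrix has the eigenvalue $t^2/J$ once, and the eigenvalue $t(J-t)/(J(J-1))$ with multiplicity $J-1$. The trace norm bound gives

$$\gamma\ge\big(t+\sqrt{(J-1)t(J-t)}\big)/J.$$

Taking $t=\lceil J/2\rceil$ and using (17), we obtain

$$\tfrac12(1+\sqrt{J-1})\le\Gamma_*=\Gamma^*\le\tfrac12(1+\sqrt J).$$

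If $J$ is a perfect square, $t=(J+\sqrt J)/2$ gives equality on the right. Thus the constant in (17) cannot be lowered.

The exponentially weighted strategy achieves $nE\eta_n^2\le C\log J$ with an absolute $C$ (Cesa-Bianchi and Lugosi (2006), Chapters 2 and 4). No geometry brings Blackwell's method below order $J$.

### 4.3. Thresholds

Let $F$ be a 0–1 matrix with distinct columns. Nature chooses a row $x$ and a label $y\in\{0,1\}$, and action $k$ loses $|y-F_{xk}|$. This game is symmetric and satisfies Assumption 3.2. By (16), $|\gamma-\gamma_2(F)|\le1$.

Take for $F$ the $N$ by $N$ triangular matrix of ones, so that the actions are threshold rules. Mathias (1993) shows that its Hadamard multiplier norm, which equals $\gamma_2(F)$, is $\pi^{-1}\log N+O(1)$. Hence

$$\Gamma_*^2=\Gamma^{*2}\sim\pi^{-2}\log^2N.$$

In the geometry with parameter $\kappa$, on the other hand, $\|v_k\|^2=1+N/(2\kappa^2)$ and $\|v_k-v_{k+1}\|^2=2/\kappa^2$. For some action of nature $|\langle\xi,v_k-v_{k+1}\rangle|=1$, so $a^*\ge\kappa^2/2$. By (14), the limiting constant is at least $N/4$ for every $\kappa$. Here a general inner product does exponentially better than any rescaling.

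### 4.4. Lines

In the game of 4.3, let $F$ be the incidence matrix of points and lines in a projective plane of order $s$. Then $FF'$ is $s$ times the identity plus a matrix of ones. So all singular values are at least $\sqrt s$, and

$$\Gamma_*\ge\sqrt s-1.$$

Two points lie on only one line, so the class of losses has Littlestone dimension at most 2. The minimax regret in $n$ plays is at most twice the sequential Rademacher complexity of this class (Rakhlin, Sridharan and Tewari (2015)). For Littlestone dimension $d$, that complexity is at most $C\sqrt{dn}$ with an absolute $C$ (Alon et al. (2021)). Randomization adds a martingale with variance at most $n/4$. So for each $n$ some strategy keeps $nE\eta_n^2$ below an absolute constant, while the best limiting constant for Blackwell's method grows at least linearly in $s$.

### 4.5. Two states of nature

Let $i\in\{0,1\}$ and $l(i,j)=(i-x_j)^2$, where $x_j=(j-1/2)/J$ and $J$ is a multiple of 6. This game is not balanced, but Theorem 3.7 applies. Take

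$$p=(1/2,1/2),\qquad x_j=\frac12+\frac1{2J},\qquad x_k=\frac16+\frac1{2J},\qquad\theta=2x_k,$$

and let $p^*$ be concentrated at $i=0$. The two Bayes actions at $p$ give $V=\mathbb H$, however slight the corner is. By the Schwarz inequality, $\|v_k\|^2a(p,j)$ is at least the variance of $l(i,j)-l(i,k)$ under $p$, which is $1/9$. Hence, for every such $J$,

$$\Gamma_*^2\ge1/27.$$

Another method does much better. Let $s(z)$ interpolate $z^2$ linearly between the grid points, set $w_t=1\wedge(J/\sqrt t)$, and define on $[x_1,x_J]$

$$\ell_t(z)=i_t-2i_tz+(1-w_t)s(z)+w_tz^2.$$

Before play $t$, choose $z_t$ to minimize $\ell_1+\dots+\ell_{t-1}$, and round it without bias to a neighboring grid point. The expected loss exceeds $\ell_t(z_t)$ by at most $w_t/(4J^2)$. The rounding adds noise with variance at most $J^{-2}$. At grid points, $\ell_t$ is the true loss.

By induction, $\sum_{t\le n}\ell_t(z_{t+1})\le\min_z\sum_{t\le n}\ell_t(z)$. Let $W_t=w_1+\dots+w_t\sim2J\sqrt t$. Strong convexity and the Lipschitz property give

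$$W_t(z_t-z_{t+1})^2\le\ell_t(z_t)-\ell_t(z_{t+1})\le2|z_t-z_{t+1}|,$$

so the middle term is at most $4/W_t$. Adding the three contributions,

$$\limsup_n\ \sup_f\ nE\eta_n^2\le\big((4+\tfrac12+1)/J\big)^2<31/J^2.$$

Thus, already with two states of nature, Blackwell's method in every fixed geometry can be worse than another method by an arbitrarily large factor.

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M. and Yogev, E. (2021). Adversarial laws of large numbers and optimal regret in online classification. arXiv:2101.09054.

Blackwell, D. (1956a). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6**, 1-8.

Blackwell, D. (1956b). Controlled random walks. *Proc. Internat. Congress Mathematicians* 1954 III, 336-338.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Fabian, V. and Hannan, J. (1997). On Blackwell's minimax theorem and the compound decision method. *Statist. Sinica* **7**, 195-209.

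Gatmiry, K., Schneider, J. and Jegelka, S. (2024). Computing optimal regularizers for online linear optimization. arXiv:2410.17336.

Kwon, J., Wan, Y. and Ziliotto, B. (2023). Time-dependent Blackwell approachability and application to absorbing games. arXiv:2303.04956.

Levy, D. and Duchi, J. C. (2019). Necessary and sufficient geometries for gradient methods. arXiv:1909.10455.

Linial, N., Mendelson, S., Schechtman, G. and Shraibman, A. (2007). Complexity measures of sign matrices. *Combinatorica* **27**, 439-463.

Mannor, S. and Perchet, V. (2013). Approachability, fast and slow. *Proc. Mach. Learn. Res.* **30**, 474-488.

Mathias, R. (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* **14**, 1152-1167.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Online learning via sequential complexities. *J. Mach. Learn. Res.* **16**, 155-186.

Shimkin, N. (2016). An online convex optimization approach to Blackwell's approachability. *J. Mach. Learn. Res.* **17**, 1-23.

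Srebro, N., Sridharan, K. and Tewari, A. (2011). On the universality of online mirror descent. *Adv. Neural Inform. Process. Systems* **24**.

Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* **11**, 155-167.
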